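# POINTWISE SHARP DETECTION BOUNDARIES FOR HIGH DIMENSIONAL COVARIANCE TESTING UNDER SPARSE SIGNALS

Claude

*Autonomous unpublished manuscript*

We study the problem of testing whether a high dimensional Gaussian covariance matrix is diagonal. The alternative is sparse, and may have arbitrary signs, unequal magnitudes and any support graph of bounded or moderately growing degree. To each such alternative we attach an explicit index $\Lambda$. When the labels of the variables are unknown, the alternative is undetectable if $\Lambda<1$ and detectable if $\Lambda>1$. The worst case of this result gives the minimax boundary of Chen, Qiu and Zhang (2023), now on the whole sparsity range and whenever $\log p=o(n)$. Tridiagonal, banded and block alternatives have different boundaries, which we compute and which can be much lower. One test, based on thresholding small subgraphs of the sample correlation matrix, attains the pointwise boundary for all these structures at once. Combined with a scan, it adapts to every bounded degree alternative whose components have size $p^{o(1)}$. We prove that no test adapts to all components of polynomial size.

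*Keywords and phrases:* Adaptive testing, Covariance matrix, Detection boundary, High dimensionality, Planted graph, Thresholding.

## 1. Introduction

Tests for the diagonality of a $p\times p$ covariance matrix from $n$ observations are usually compared through their worst case power. Sum-of-squares tests attain the minimax rate in the Frobenius norm (Cai and Ma, 2013), while tests based on the largest sample correlation (Cai and Jiang, 2011) suit a few strong signals. When the signals are both rare and weak, the relevant correlations have order $(\log p/n)^{1/2}$, and the question is the exact constant.

Chen, Qiu and Zhang (2023), hereafter CQZ, studied this constant. Their alternatives have about $p^{2(1-\beta)}$ nonzero correlations, with $\beta\in(1/2,1)$. Each row contains boundedly many of them, and each has magnitude at least $(4r\log p/n)^{1/2}$. Let

$$
\mathrm{DB}(\beta)=\begin{cases}\beta-1/2,&1/2<\beta\le 3/4,\\ (1-\sqrt{1-\beta})^2,&3/4<\beta\le 1,\end{cases}\tag{1.1}
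$$

be the boundary for sparse normal means of Ingster (1997) and Donoho and Jin (2004). CQZ proved that the minimax power is trivial if $r<\mathrm{DB}(\beta)$ and $\log p=o(n^{1/3})$. Their multi-level thresholding (MT) test matches this bound for $\beta>5/8-\xi/16$ when $n\asymp p^\xi$, $0<\xi\le2$, and for $\beta>5/8$ when $\log p\asymp n^{\varpi}$, $0<\varpi<1/5$. Qiu and Guo (2024) obtained related results for precision matrices.

The lower bound of CQZ concerns one configuration, namely disjoint pairs of variables with equal correlations. It does not say whether any other matrix in their class can be detected. The present paper answers that question for each matrix. The results are as follows.

1. An explicit index $\Lambda$, computed from the connected subgraphs of the support, gives the exact detection boundary $\Lambda=1$ of each sparse alternative with unknown labels (Theorems 1–3).
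2. The minimax theorem of CQZ follows for all $\beta\in(1/2,1)$ and $\log p=o(n)$ (Corollary 1). Other matrices in their class can be detected well below $\mathrm{DB}(\beta)$. For a tridiagonal alternative the boundary has infinitely many pieces, and it tends to $1/2$ rather than $1$ as $\beta\to1$ (Corollary 2).
3. For bounded degrees, the boundary is attained without knowledge of the alternative if its support is planar or banded, or has components of size $p^{o(1)}$ (Theorem 3). The last condition cannot be relaxed to size $p^a$ for any $a>0$ (Theorem 4).

Structured alternatives were studied by Addario-Berry et al. (2010) for means, by Arias-Castro, Bubeck and Lugosi (2015) for equicorrelated sets of variables, and by Neykov, Lu and Liu (2019) for graphical models, mainly at the level of rates. The work closest in aim to ours is Elimelech and Huleihel (2025), on detecting an arbitrary subgraph planted in an Erdős–Rényi graph. Their tests use the edge count, the maximum degree and a scan for the densest subgraph. See also Choi, Patil and Rinaldo (2026) for computational aspects and Hou and Liu (2026) for recovery. In our problem the constant depends jointly on the strength and the number of the subgraphs of every size, and the sample correlations are dependent. Small connected subgraphs also determine the phase diagram of Jin, Zhang and Zhang (2014) for variable selection, where the graph comes from the known design.

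Section 2 defines the index and states the lower bound. Section 3 constructs the tests, and Section 4 analyzes their power. Section 5 shows that two of the restrictions are needed. All proofs are in the Appendix.

## 2. Hypotheses and pointwise detection boundary

Let $\mathbf X_1,\dots,\mathbf X_n$ be independent $N_p(\boldsymbol\mu,\boldsymbol\Sigma)$ vectors with correlation matrix $R=(\rho_{ij})$. The means and variances are unknown, and the hypotheses are

$$
H_0:R=I\qquad\text{vs.}\qquad H_a:R\ne I. \tag{2.1}
$$

Write $P_R$ for the law of the sample when $\boldsymbol\mu=0$ and $\boldsymbol\Sigma=R$. A subscript $0$ refers to $H_0$, and $\mathcal W_\alpha$ is the set of level $\alpha$ tests.

### 2.1. Sparse signals and their index

Put

$$
\ell=\log p,\qquad \delta=(2\ell/n)^{1/2},\qquad \theta_{ij}=\rho_{ij}/\delta\quad(i\ne j).
$$

A correlation of magnitude $(4r\ell/n)^{1/2}$ thus has $\theta_{ij}^2=2r$. An *array* is a family $u=(u_{ij})$ indexed by unordered pairs of distinct indices. We set $\langle u,u'\rangle=\sum_{i<j}u_{ij}u'_{ij}$ and $\|u\|^2=\langle u,u\rangle$. The restriction of $u$ to the pairs inside a set $S$ is $u_S$.

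Let $G=G(R)$ be the graph on $[p]=\{1,\dots,p\}$ whose edges are the pairs with $\rho_{ij}\neq0$. Fix $c\in(0,1)$, and let $\Delta=\Delta_p\ge1$ be an integer. The sparse alternatives are

$$
\mathcal C=\{R:\ G(R)\text{ has at most }p^{1-c}\text{ edges and maximum degree at most }\Delta\}.
$$

**Assumption 1.** As $n,p\to\infty$, $\log\Delta=o(\log p)$ and $\Delta^6\log p=o(n)$.

For bounded $\Delta$, the case treated by CQZ, this is just $\log p=o(n)$. The second condition says that $\gamma:=\delta\Delta^3\to0$.

For $v\ge2$, let $\mathcal S_v$ be the family of $v$-element sets that induce a connected subgraph of $G$. Such a set can be covered by a walk of length $2(v-1)$ from any of its vertices. Hence a given vertex lies in at most $\Delta^{2v}$ of these sets, and

$$
|\mathcal S_v|\le 2p^{1-c}\Delta^{2v}. \tag{2.2}
$$

Call $\|\theta_S\|^2$ the *energy* of $S$. Let $w_{v,1}\ge w_{v,2}\ge\cdots$ be the energies of the members of $\mathcal S_v$, listed with multiplicity. Define

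$$
\Lambda_K(R)=\max_{2\le v\le K}\ \max_{1\le k\le|\mathcal S_v|}\ \frac{w_{v,k}}{v\,\mathrm{DB}(\beta_{v,k})},
\qquad \beta_{v,k}=1-\frac{\log k}{v\log p}, \tag{2.3}
$$

and $\Lambda(R)=\Lambda_p(R)$. An empty maximum is $0$. The index is well defined for large $p$, because (2.2) gives, uniformly in $v$ and $k$,

$$
1\ge\beta_{v,k}\ge1-(1-c)/v-o(1)\ge 1/2+c/3. \tag{2.4}
$$

To interpret (2.3), note that there are about $p^v$ tuples of $v$ variables, and that $k=(p^v)^{1-\beta_{v,k}}$ connected sets have energy at least $w_{v,k}$. If the tuples were separate experiments, this would be a sparse means problem with sparsity $\beta_{v,k}$ and strength $w_{v,k}/v$. The index selects the easiest of these problems.

### 2.2. Detection lower boundary

For a permutation $\pi$ of $[p]$, let $R^\pi=(\rho_{\pi(i)\pi(j)})$, and let $\bar P_R=(p!)^{-1}\sum_\pi P_{R^\pi}$.

**Theorem 1.** *Under Assumption 1, for every $\epsilon\in(0,1)$,*

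$$
\sup_{R\in\mathcal C:\ \Lambda(R)\le1-\epsilon}\mathrm{TV}(P_I,\bar P_R)\to0 .
$$

*In particular, $\sup_{W\in\mathcal W_\alpha}\min_\pi P_{R^\pi}(W=1)\le\alpha+o(1)$ uniformly over these $R$.*

The test $W$ may use the means, the variances and the whole matrix $R$ up to relabeling. If $W$ is invariant under relabeling, the theorem bounds its power at $R$ itself.

The proof uses a truncated second moment, following Ingster (1997), with truncation on subsets as in Butucea and Ingster (2013). Two points need care. First, two random copies of $R$ can overlap along sets of different shapes and energies. Our bound for such an overlap splits into one factor for each copy. Second, the copies can share polynomially many vertices, so even a small error per shared vertex would be too costly. We show that the error involves only the vertices on closed walks that alternate between the two copies, and that these are rare.

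## 3. Thresholding tests

Let $\hat\rho_{ij}$ be the sample correlations, and put $\hat\theta_{ij}=\hat\rho_{ij}\{(n-1)/(2\ell)\}^{1/2}$. The tests below depend on the data only through $\hat\theta$. They are invariant under changes of location, scale and labeling. For an array $u$ and a tuple $\mathbf j=(j_1,\dots,j_v)$ of distinct indices, write $u_{\mathbf j}=(u_{j_aj_b})_{1\le a<b\le v}$.

### 3.1. Single pattern thresholding statistic

A *pattern* of order $v$ is a nonnegative array $t=(t_{ab})$ on $[v]$. Its thresholding statistic is

$$
T(t)=\sum_{\mathbf j}I_{\mathbf j}(t),\qquad I_{\mathbf j}(t)=\mathbb I\{|\hat\theta_{j_aj_b}|\ge t_{ab}\text{ for all }a<b\},
$$

where the sum is over all $v$-tuples of distinct indices. The null mean and variance of $T(t)$ depend only on $n$, $p$ and $t$. Patterns of order 2 give the exceedance counts used in higher criticism. Patterns of higher order count configurations of moderately large sample correlations.

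### 3.2. Multi-level subgraph thresholding test

Let $J=\max(2,\lfloor\log\log p\rfloor)$. Let $\mathcal T$ be the set of patterns of orders $2,\dots,J$ with entries in $2^{-J}\mathbb Z\cap[0,J]$. Then $|\mathcal T|=e^{O(J^3)}=p^{o(1)}$, and each fixed pattern with dyadic rational entries eventually belongs to $\mathcal T$. The *subgraph thresholding test* $W_{\rm ST}$ rejects $H_0$ if

$$
T(t)>\mathrm E_0T(t)+\{|\mathcal T|\,\ell\,\mathrm{Var}_0T(t)\}^{1/2}\quad\text{for some }t\in\mathcal T. \tag{3.1}
$$

This calibration needs no limit distribution. It therefore avoids the lower bound on the thresholds that restricts the sparsity range of the MT test.

### 3.3. Scan over large subgraphs

Call an array $u$ on $[v]$ *admissible* if its entries lie in $[-2,2]$, its support has maximum degree at most $\Delta$, and $\|u\|^2\ge v$. A *dictionary* $\mathcal D=(\mathcal D_v)_{2\le v\le p}$ consists of finite, possibly empty, sets $\mathcal D_v$ of admissible arrays on $[v]$. Put

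$$
h=\gamma+\frac1\ell+\max_v\frac{\log(1+|\mathcal D_v|)}{v\ell}.
$$

The test $W_{\mathcal D}$ rejects if $W_{\rm ST}$ rejects, or if

$$
\langle u,\hat\theta_{\mathbf j}\rangle>(1+\sqrt h)\sqrt v\,\|u\|\quad\text{for some }v,\ u\in\mathcal D_v\text{ and }\mathbf j. \tag{3.2}
$$

We use two dictionaries.

- The *oracle dictionary* $\mathcal D(R)$ has at most one array for each $v$. It is $\theta_{\mathbf j}$, where $\mathbf j$ lists a member of $\mathcal S_v$ of maximal energy, and it is included if it is admissible. Here $h\to0$ under Assumption 1.
- The *universal dictionary* $\mathcal D^K$ contains, for each $v\le K$, all admissible arrays with entries in $v^{-1}\mathbb Z$. Since $|\mathcal D^K_v|\le(5v^2)^{\Delta v}$, we have $h\to0$ if in addition $\Delta\log K=o(\log p)$.

**Theorem 2.** *The size of $W_{\rm ST}$ is at most $1/\log p$. Under Assumption 1, the size of $W_{\mathcal D}$ tends to $0$ along every sequence of dictionaries with $h\to0$.*

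## 4. Power analysis and detection boundaries

The thresholding test handles every term of (2.3) with bounded $v$.

**Proposition 1.** *Under Assumption 1, for fixed $K\ge2$ and $\epsilon>0$,*

$$
\inf_{R\in\mathcal C:\ \Lambda_K(R)\ge1+\epsilon}P_R(W_{\rm ST}=1)\to1 .
$$

*This remains true if only the patterns of order at most $K$ are used.*

Call a family of graphs *hyperfinite* if, for every $z>0$, there is a $K_z$ with the following property. Any induced subgraph with $v$ vertices of a member of the family can be cut into components of size at most $K_z$ by deleting at most $zv$ edges. Graphs of bounded bandwidth and subgraphs of a fixed lattice $\mathbb Z^d$ are examples, as one sees by cutting along a randomly shifted grid. So are forests and planar graphs of bounded degree (Lipton and Tarjan, 1980).

**Theorem 3.** *Under Assumption 1, the following hold for every $\epsilon>0$.*

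*(i) $\min_\pi P_{R^\pi}(W_{\mathcal D(R)}=1)\to1$ uniformly over $R\in\mathcal C$ with $\Lambda(R)\ge1+\epsilon$.*

*(ii) If $K=K_p\ge2$ and $\Delta\log K=o(\log p)$, then $P_R(W_{\mathcal D^K}=1)\to1$ uniformly over $R\in\mathcal C$ with $\Lambda_K(R)\ge1+\epsilon$.*

*(iii) For every hyperfinite family, $P_R(W_{\rm ST}=1)\to1$ uniformly over $R\in\mathcal C$ with $G(R)$ in the family and $\Lambda(R)\ge1+\epsilon$.*

Theorems 1, 2 and 3(i) show that $\Lambda(R)=1$ is the exact detection boundary throughout $\mathcal C$. The tests in (ii) and (iii) do not depend on $R$. In (ii), $\Lambda_K=\Lambda$ whenever the components of $G$ have at most $K$ vertices.

We now specialize to the class $\mathcal U(\beta,r_0,\tau)$ of CQZ. With $q=p(p-1)/2$, its members have $\lfloor q^{1-\beta}\rfloor$ nonzero covariances above the diagonal, each of magnitude at least $(2r_0\log q/n)^{1/2}$. Each row has at most $C_1$ nonzero off-diagonal entries, and the variances lie in $[C_2,\tau]$. Here $C_1\ge1$ and $C_2\in(0,\tau]$ are constants.

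**Corollary 1.** *Let $\log p=o(n)$ and $\beta\in(1/2,1)$.*

*(i) If $r_0\tau^{-2}>\mathrm{DB}(\beta)$, the power of $W_{\rm ST}$ tends to $1$ uniformly over $\mathcal U(\beta,r_0,\tau)$. Patterns of order 2 suffice.*

*(ii) If $r_0\tau^{-2}<\mathrm{DB}(\beta)$, then $\sup_{W\in\mathcal W_\alpha}\inf_{\boldsymbol\Sigma\in\mathcal U(\beta,r_0,\tau)}\mathbb P(W=1)\le\alpha+o(1)$.*

The next result gives the boundaries of some familiar structures.

**Corollary 2.** *Let $\log p=o(n)$ and $\beta\in(1/2,1)$. Suppose that $G$ has $p^{2(1-\beta)+o(1)}$ edges and that every nonzero correlation has magnitude $(4r\log p/n)^{1/2}$, with arbitrary signs. Suppose that, apart from isolated vertices, $G$ is one of the following, with $d$ fixed:*

*(a) a tree of bounded degree, with $e_v=v-1$ for $v\ge2$;*

*(b) a full band of width $d$ on consecutive indices, with $e_v=\sum_{i=1}^{v-1}\min(i,d)$ for $v\ge2$;*

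*(c) a disjoint union of cliques of size $d$, with $e_v=v(v-1)/2$ for $2\le v\le d$.*

*Then $\Lambda(R)\to r/r^*(\beta)$, where*

$$
r^*(\beta)=\inf_v\ \frac{v}{2e_v}\,\mathrm{DB}\Big(1-\frac{2(1-\beta)}v\Big). \tag{4.1}
$$

*Thus $r^*(\beta)$ is the detection boundary, and $W_{\rm ST}$ attains it. In case (a), $r^*(\beta)=\beta-1/2$ for $\beta\le3/4$, and*

$$
r^*(\beta)=\beta-\frac12+\min_{v\ge2}\frac{\{1-\sqrt{2v(1-\beta)}\}^2}{2(v-1)}\qquad\text{for }\beta>3/4. \tag{4.2}
$$

The term $v=2$ in (4.2) gives $\mathrm{DB}(\beta)$. The term $v=3$ is smaller once $2(1-\beta)<\{(1+\sqrt2)/(2+\sqrt3)\}^2$, that is, for $\beta$ above approximately $0.791$. The curve touches the line $\beta-1/2$ at each point $\beta=1-1/(2v)$, where subtrees with $v$ vertices are the most informative. Table 1 gives some values.

**Table 1.** *The detection boundary $r^*(\beta)$ in (4.1) for three supports.*

| Support | $\beta=0.6$ | $0.7$ | $0.8$ | $0.9$ | $0.95$ |
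|---|---|---|---|---|---|
| Disjoint pairs, $\mathrm{DB}(\beta)$ | 0.100 | 0.200 | 0.306 | 0.468 | 0.603 |
| Tree, including tridiagonal | 0.100 | 0.200 | 0.302 | 0.400 | 0.450 |
| Disjoint triangles | 0.100 | 0.153 | 0.202 | 0.275 | 0.334 |

By Propositions 3(ii) and 4(ii) of CQZ, under their growth conditions and vanishing nominal sizes, the power of the MT test tends to $0$ when $r<\mathrm{DB}(\beta)$. For $r^*(\beta)<r<\mathrm{DB}(\beta)$, the power of $W_{\rm ST}$ tends to $1$. In case (b) we have $r^*(\beta)\le1/(2d)$. So, at every $\beta$, the ratio of the two boundaries is unbounded as the bandwidth increases.

## 5. Large components and large degrees

The test in Theorem 3(i) uses the shape of $R$. For bounded degrees, part (ii) dispenses with this knowledge when the components have size $p^{o(1)}$. That range cannot be enlarged to any power of $p$, even at the cost of a constant factor in the signal.

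**Theorem 4.** *Let $\log p=o(n)$, $a\in(0,1/2)$ and $A>1$, and put $d=\lceil6A/a\rceil$. Let $\mathcal R$ be the set of correlation matrices with maximum degree at most $d$, at most $p^a$ non-isolated vertices, and $\Lambda(R)\ge A$. Then*

$$
\sup_{W\in\mathcal W_\alpha}\ \inf_{R\in\mathcal R}P_R(W=1)\le\alpha+o(1).
$$

The condition $\log\Delta=o(\log p)$ in Theorem 1 cannot be dropped either.

**Proposition 2.** *Let $a\in(0,1/2)$, $d=\lfloor p^a\rfloor$ and $d^6\log p=o(n)$. Let $G$ consist of one clique of size $d$, with $\theta_{ij}=\{2\lambda/(d-1)\}^{1/2}$ on its edges, where $1-a<\lambda<1$. Then $\Lambda(R)\to\lambda$, but $\mathrm{TV}(P_I,\bar P_R)\to1$.*

Our results concern Gaussian data and do not describe the critical case $\Lambda\to1$. The tests are designed to locate the boundary. The critical values in (3.1) are conservative, and the full tests are not polynomial time. With patterns of a fixed maximal order $K$, the thresholding statistics require $p^{K+o(1)}$ comparisons.

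## APPENDIX A: PROOFS

Throughout, $p$ is large, $C$ denotes constants that may change from line to line, and $\log_px=\log x/\ell$. The symmetric matrices with zero diagonal that correspond to arrays $\theta,\psi,u$ are written $\Theta,\Psi,U$. For observations $\mathbf Z_1,\dots,\mathbf Z_n$, put

$$
Y_{ij}=(n\delta)^{-1}\sum_{\nu=1}^nZ_{\nu i}Z_{\nu j}.
$$

We use the inequality $(M-s)!/M!\le(e/M)^s$ for integers $0\le s\le M$.

**Lemma 1.** *Suppose $\gamma\to0$. Let the $\mathbf Z_\nu$ be independent $N(0,\Gamma)$, where $\|\Gamma-I-\delta\Psi\|_{\rm op}\le C\delta^2\Delta^2$ and $\|\Psi\|_{\rm op}\le C\Delta$. Suppose that $U$ has at most $s$ nonzero rows and $\|U\|_{\rm op}\le C\Delta$. Then*

$$
\log_p\mathrm E\,p^{2\langle u,Y\rangle}=2\langle u,\psi\rangle+\|u\|^2+O(\gamma s), \tag{A.1}
$$

*and, for every real $x$,*

$$
\mathbb P(\langle u,Y-\psi\rangle\ge x)\le p^{\|u\|^2-2x+O(\gamma s)}. \tag{A.2}
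$$

*The implied constants depend only on $C$.*

**Proof.** We have $2\ell\langle u,Y\rangle=(\delta/2)\sum_\nu\mathbf Z_\nu^{\rm T}U\mathbf Z_\nu$, so the expectation is $\det(I-\delta U\Gamma)^{-n/2}$. The matrix $U\Gamma$ has rank at most $s$ and norm $O(\Delta)$. The natural logarithm of the expectation is therefore

$$
\frac n2\Big[\delta\,\mathrm{tr}(U\Gamma)+\frac{\delta^2}2\mathrm{tr}\{(U\Gamma)^2\}+O(s\delta^3\Delta^3)\Big].
$$

Since $\mathrm{tr}\,U=0$, we have $\mathrm{tr}(U\Gamma)=2\delta\langle u,\psi\rangle+O(s\delta^2\Delta^3)$. Also $\mathrm{tr}\{(U\Gamma)^2\}=2\|u\|^2+O(s\delta\Delta^3)$. As $n\delta^2=2\ell$, this gives (A.1). Markov's inequality gives (A.2). □

### Proof of Theorem 1

Let $R\in\mathcal C$ satisfy $\Lambda(R)\le1-\epsilon$. All estimates below are uniform in $R$. The term $v=2$, $k=1$ of (2.3) gives $\max|\theta_{ij}|\le\sqrt2$. Hence $\|\Theta\|_{\rm op}\le\sqrt2\Delta$, and $R$ is positive definite.

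*Step 1: a summability bound.* Define

$$
\kappa(x)=\begin{cases}1/2-x^2,&0\le x\le1/2,\\(1-x)^2,&1/2<x\le1.\end{cases}
$$

This function is continuous and strictly decreasing, and $\kappa(\sqrt{\mathrm{DB}(\beta)})=1-\beta$. By compactness there is an $\eta=\eta(\epsilon,c)>0$ such that

$$
\kappa\big(\sqrt{(1-\epsilon)\mathrm{DB}(\beta)}\big)\ge1-\beta+2\eta\qquad\text{for }\beta\in[1/2+c/3,1].
$$

For $S\in\mathcal S_v$, put $x_S=\|\theta_S\|/\sqrt v$, so that $x_S<1$. If $S$ has the $k$th largest energy, then $x_S^2\le(1-\epsilon)\mathrm{DB}(\beta_{v,k})$, and so $p^{-v\kappa(x_S)}\le k^{-1}p^{-2\eta v}$. Summing over $k\le p^v$ gives

$$
\sum_{S\in\mathcal S_v}p^{-v\kappa(x_S)}\le(1+v\ell)p^{-2\eta v}\le p^{-\eta v}\qquad\text{for all }v\ge2. \tag{A.3}
$$

*Step 2: truncation.* Take $\mathbf Z_\nu=\mathbf X_\nu$, and let

$$
\mathcal E_R=\{\langle\theta_S,Y\rangle\le vx_S\ \text{ for all }v\ge2\text{ and all }S\in\mathcal S_v\text{ with }x_S>1/2\}.
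$$

For such an $S$, let $u=\theta_S(1-x_S)/x_S$. The constraint for $S$ fails exactly when $\langle u,Y-\theta\rangle>\|u\|^2$, and $\|u\|^2=v\kappa(x_S)$. By (A.2) and (A.3),

$$
P_R(\mathcal E_R^c)\le\sum_{v\ge2}p^{-\eta v+O(\gamma v)}\to0 .
$$

Let $L_R=dP_R/dP_I$. Let $L$ and $\tilde L$ be the averages over $\pi$ of $L_{R^\pi}$ and $L_{R^\pi}\mathbb I(\mathcal E_{R^\pi})$, respectively. Then $\tilde L\le L$ and $\mathrm E_0\tilde L\to1$. Moreover,

$$
2\,\mathrm{TV}(P_I,\bar P_R)=\mathrm E_0|L-1|\le1-\mathrm E_0\tilde L+\{\mathrm E_0(\tilde L-1)^2\}^{1/2}.
$$

It therefore suffices to prove $\mathrm E_0\tilde L^2\le1+o(1)$.

Let $\pi$ be uniform, put $R'=R^\pi$, and use primes for the objects attached to $R'$. By exchangeability of the variables under $P_I$,

$$
\mathrm E_0\tilde L^2=\mathrm E_\pi Q(\pi),\qquad Q(\pi)=\mathrm E_0\{L_RL_{R'}\mathbb I(\mathcal E_R\cap\mathcal E_{R'})\}.
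$$

*Step 3: the product of two likelihood ratios.* Let $\Gamma=(R^{-1}+R'^{-1}-I)^{-1}$. Then $\Gamma=I+\delta(\Theta+\Theta')+O(\delta^2\Delta^2)$ in operator norm, and $R\Gamma^{-1}R'=I-\delta^2\Theta\Theta'$. Multiplying the Gaussian densities, as in Cai and Zhou (2012), gives

$$
L_RL_{R'}\,dP_I=\det(I-\delta^2\Theta\Theta')^{-n/2}\,dP_\Gamma, \tag{A.4}
$$

where $P_\Gamma=N(0,\Gamma)^{\otimes n}$.

Consider the vertex sets in which every vertex has both a $G$-neighbor and a $G'$-neighbor inside the set. They are closed under unions, so there is a largest one, $H$, which may be empty. A closed walk whose edges alternate between $G$ and $G'$ stays in $H$. Thus $\mathrm{tr}\{(\Theta\Theta')^\nu\}$ does not change when both matrices are restricted to $H$, and its absolute value is at most $|H|(2\Delta^2)^\nu$. Expand the log determinant and apply this bound for $\nu\ge2$. Since $\delta^2\Delta^4\le\gamma^2$, we obtain

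$$
\log_p\det(I-\delta^2\Theta\Theta')^{-n/2}=2\langle\theta,\theta'\rangle+O(\gamma|H|). \tag{A.5}
$$

*Step 4: the common components.* Let $\mathcal K$ be the family of vertex sets of the components of $G\cap G'$ that contain an edge. Each $S\in\mathcal K$ is connected in both graphs and is contained in $H$. Also $\langle\theta,\theta'\rangle=\sum_{S\in\mathcal K}\langle\theta_S,\theta'_S\rangle$.

Put $\lambda_S=\{1-1/(2x_S)\}_+$, define $\lambda_S'$ in the same way from $x'_S=x_{\pi(S)}$, and let $u^S=\lambda_S\theta_S+\lambda'_S\theta'_S$. On $\mathcal E_R\cap\mathcal E_{R'}$,

$$
1\le\prod_{S\in\mathcal K}p^{\,2|S|(\lambda_Sx_S+\lambda'_Sx'_S)-2\langle u^S,Y\rangle}.
$$

Insert this bound in $Q(\pi)$. Then use (A.4), (A.5) and (A.1), the last with $\psi=\theta+\theta'$ and $u=-\sum_Su^S$. This gives $\log_pQ(\pi)\le C\gamma|H|+\sum_{S\in\mathcal K}f_S$, where, writing $v=|S|$ and dropping the subscripts on $x$ and $\lambda$,

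$$
\begin{aligned}
f_S&=2\langle\theta_S,\theta'_S\rangle-2\langle u^S,\theta_S+\theta_S'\rangle+\|u^S\|^2+2v(\lambda x+\lambda'x')\\
&=\|(1-\lambda)\theta_S+(1-\lambda')\theta'_S\|^2-vx^2-vx'^2+2v(\lambda x+\lambda'x')\\
&\le v\{2(1-\lambda)^2x^2-x^2+2\lambda x\}+v\{2(1-\lambda')^2x'^2-x'^2+2\lambda'x'\}.
\end{aligned}
$$

The first expression in braces equals $x^2$ if $x\le1/2$, and $1/2-(1-x)^2$ otherwise. In both cases it equals $1/2-\kappa(x)$. Therefore

$$
Q(\pi)\le p^{C\gamma|H|}F,\qquad F=\prod_{S\in\mathcal K}p^{|S|\{1-\kappa(x_S)-\kappa(x_{\pi(S)})\}}. \tag{A.6}
$$

*Step 5: averaging $F$.* A *piece* of size $v$ is a bijection $\varphi:S\to S'$ between two members of $\mathcal S_v$ such that the edges of $G$ inside $S$ that $\varphi$ maps to edges of $G$ connect $S$.

For given $S$ and $S'$ there are at most $v\Delta^{2v}$ pieces. Indeed, root a spanning tree of preserved edges at the smallest element of $S$. There are at most $\Delta^{v-1}$ choices for the parents of the other vertices, $v$ choices for the image of the root, and at most $\Delta$ choices for each later image.

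Give the piece $\varphi$ the weight $\omega(\varphi)=p^{v\{1+\eta-\kappa(x_S)-\kappa(x_{S'})\}}$. Since $0\le\kappa\le1/2$, the quantity $F^{1+\eta}$ is at most the product of the weights of the pieces $\pi|_S$, $S\in\mathcal K$. Bound this product by the sum of such products over all collections of pieces that have disjoint domains and are restrictions of $\pi$. A given collection of total size $s$ consists of restrictions of $\pi$ with probability at most $(e/p)^s$. By (A.3),

$$
\begin{aligned}
\mathrm E_\pi F^{1+\eta}&\le\prod_\varphi\{1+(e/p)^{v(\varphi)}\omega(\varphi)\}\\
&\le\exp\Big[\sum_{v\ge2}v(e\Delta^2p^{\eta})^v\Big\{\sum_{S\in\mathcal S_v}p^{-v\kappa(x_S)}\Big\}^2\Big]\\
&\le\exp\Big\{\sum_{v\ge2}v(e\Delta^2p^{-\eta})^v\Big\}\to1,
\end{aligned} \tag{A.7}
$$

where $v(\varphi)$ is the size of $\varphi$.

*Step 6: the size of $H$.* Let $a_s$ be the number of $s$-sets that induce a subgraph of $G$ without isolated vertices. Put $N=2p^{1-c}$, so that $a_s=0$ for $s>N$. Decompose each such set into its components. By (2.2), for $z>0$,

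$$
a_sz^s\le\prod_{v\ge2}(1+z^v)^{|\mathcal S_v|}\le\exp\Big\{N\sum_{v\ge2}(\Delta^2z)^v\Big\}.
$$

For $1\le s\le N$, choose $\Delta^2z=(s/N)^{1/2}/2$. The right side is then at most $e^{s/2}$, so $a_s^2\le(4e\Delta^4N/s)^s$.

If $|H|=s$, both $H$ and $\pi(H)$ are counted by $a_s$. Hence

$$
\mathbb P_\pi(|H|=s)\le a_s^2\Big/\binom ps\le(4e\Delta^4N/p)^s\le p^{-cs/2}.
$$

It follows that $\mathrm E_\pi p^{C'\gamma|H|}\to1$ for every constant $C'$. Apply Hölder's inequality to (A.6), with exponents $(1+\eta)/\eta$ and $1+\eta$. Together with (A.7), it gives $\mathrm E_\pi Q(\pi)\le1+o(1)$. □

### Two lemmas on sample correlations

Sample correlations of $n$ Gaussian observations have the same law as uncentered correlations of $n-1$ independent $N(0,R)$ vectors. From here to the end of the proof of Theorem 3, we use this representation and write $n$ for $n-1$. The change multiplies $\theta$ by a common factor $1+O(1/n)$, which the fixed margins below absorb. Thus

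$$
\hat\theta_{ij}=Y_{ij}(\hat\sigma_{ii}\hat\sigma_{jj})^{-1/2},\qquad\hat\sigma_{ii}=n^{-1}\sum_\nu Z_{\nu i}^2 .
$$

The sample second moments have variance at most $2/n$. So, for any one pair and uniformly in $R$,

$$
\hat\theta_{ij}-\theta_{ij}=O_P(\ell^{-1/2}). \tag{A.8}
$$

**Lemma 2.** *Under Assumption 1, the following hold uniformly over $R\in\mathcal C$ with $\max|\theta_{ij}|\le2$.*

*(i) With probability tending to $1$, $\max_{i<j}|\hat\theta_{ij}-Y_{ij}|\le C\delta$.*

*(ii) For a fixed pattern $t$, uniformly in $\mathbf j$,*

$$
\log_p\mathrm E_RI_{\mathbf j}(t)=-\sum_{a<b}(t_{ab}-|\theta_{j_aj_b}|)_+^2+o(1).
$$

**Proof.** We use the chi-square bound $\mathbb P(|\hat\sigma_{ii}-1|>x)\le2e^{-nx^2/8}$ for $0<x<1$. At $x=4\delta$ it equals $2p^{-4}$. By (A.2), $\mathbb P(|Y_{ij}-\theta_{ij}|\ge x)\le2p^{-x^2+o(1)}$ for each fixed $x>0$. Take $x=2$ in the latter bound. A union bound gives (i).

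For (ii), it is enough to consider sequences along which $\theta_{\mathbf j}$ converges to some array $\theta^*$. By (A.1), for every fixed $u$,

$$
\log_p\mathrm E\,p^{2\langle u,Y_{\mathbf j}\rangle}\to2\langle u,\theta^*\rangle+\|u\|^2 .
$$

The Gärtner–Ellis theorem states that an everywhere finite and differentiable limit of this kind yields a large deviation principle whose rate is its Legendre transform (Dembo and Zeitouni, 1998, Theorem 2.3.6). Here the speed is $\ell$ and the rate at $y$ is $\|y-\theta^*\|^2$.

The two tail bounds above and $n/\ell\to\infty$ give $\ell^{-1}\log\mathbb P(\|\hat\theta_{\mathbf j}-Y_{\mathbf j}\|>x)\to-\infty$ for each $x>0$. Hence $\hat\theta_{\mathbf j}$ obeys the same principle (ibid., Theorem 4.2.13). The set $\{y:|y_{ab}|\ge t_{ab}\text{ for all }a<b\}$ is the closure of its interior. The minimum of the rate on it is $\sum_{a<b}(t_{ab}-|\theta^*_{ab}|)_+^2$, which proves (ii). □

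For a pattern $t$ of order $v$ and a set $A\subset[v]$ with $|A|\ge2$, put $D_A=|A|-\|t_A\|^2$, and write $D=D_{[v]}$. Call $t$ *balanced* if $D\le D_A$ for all such $A$. A balanced pattern has $D\le2$. This is the weighted analogue of a subgraph with the least expected count in random graph theory (Janson, Łuczak and Ruciński, 2000, Chapter 3).

Call a tuple *empty* if it spans no edge of $G$. Let $T^\circ(t)$ be the sum of $I_{\mathbf j}(t)$ over the empty tuples.

**Lemma 3.** *Let $t$ be a fixed balanced pattern. Under the conditions of Lemma 2,*

$$
\mathrm E_0T(t)=p^{D+o(1)},\qquad0\le\mathrm E_0T(t)-\mathrm E_RT^\circ(t)\le p^{D/2},\qquad\mathrm{Var}_RT^\circ(t)\le p^{D+o(1)}.
$$

*In particular, taking $R=I$, $\mathrm{Var}_0T(t)\le p^{D+o(1)}$.*

**Proof.** The first claim follows from Lemma 2(ii). An empty tuple has the same marginal law as under $H_0$, and the proportion of nonempty tuples is $O(p^{-1-c})$. This gives the second claim, since $D-1\le D/2$.

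For the variance, we sum the covariances over pairs of empty tuples $\mathbf j,\mathbf j'$.

Suppose first that they share at least two vertices, which occupy the set $A$ of positions in $\mathbf j'$. There are $O(p^{2v-|A|})$ such pairs. Discard the constraints of $\mathbf j'$ inside $A$. The remaining constraints of the two tuples concern distinct pairs of variables, all with $\theta_{ij}=0$. Apply Lemma 2(ii) to the union of the tuples, with threshold $0$ on all other pairs. It gives

$$
\mathrm E_R(I_{\mathbf j}I_{\mathbf j'})\le p^{-2\|t\|^2+\|t_A\|^2+o(1)}.
$$

The total contribution is at most $p^{2D-D_A+o(1)}\le p^{D+o(1)}$.

Now suppose that they share at most one vertex. A *link* is a shared vertex or an edge of $G$ between the two tuples.

If there is at most one link, choose a vertex $i$ of $\mathbf j$, lying on the link when there is one. The data columns indexed by $\mathbf j\setminus\{i\}$ are independent $N(0,I_n)$ vectors. They are independent of the columns indexed by $\mathbf j'\cup\{i\}$. Condition on the latter columns. By rotation invariance, the conditional law of $\hat\theta_{\mathbf j}$ does not depend on their values. So the covariance is zero.

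If there are at least two links, the union contains a shared vertex and an edge, or two adjacent edges, or two disjoint edges. With $m\le p^{1-c}$ the number of edges of $G$, the number of such pairs is

$$
O(p^{2v-3}m\Delta+p^{2v-4}m^2)=O(p^{2v-2}).
$$

By Lemma 2(ii), each has $\mathrm E_R(I_{\mathbf j}I_{\mathbf j'})\le p^{-2\|t\|^2+o(1)}$. Their total contribution is at most $p^{2D-2+o(1)}\le p^{D+o(1)}$. □

### Proof of Theorem 2

By Chebyshev's inequality, each event in (3.1) has null probability at most $(|\mathcal T|\ell)^{-1}$. This proves the first claim.

For an admissible $u$, let $\tilde u=\sqrt v\,u/\|u\|$. Its entries lie in $[-2,2]$, and $\|\tilde u\|^2=v$. On the event of Lemma 2(i), simultaneously for all $v$, $u$ and $\mathbf j$,

$$
|\langle\tilde u,\hat\theta_{\mathbf j}-Y_{\mathbf j}\rangle|\le C\delta\Delta v\le\sqrt h\,v/2. \tag{A.9}
$$

By (A.2),

$$
P_I\{\langle\tilde u,Y_{\mathbf j}\rangle\ge(1+\sqrt h/2)v\}\le p^{-v-\sqrt hv+O(hv)}.
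$$

For each $v$ there are at most $p^{v+hv}$ choices of $(u,\mathbf j)$. The null probability of (3.2) is therefore at most $o(1)+\sum_{v\ge2}p^{-\sqrt hv/2}$. This tends to $0$ because $\sqrt h\,\ell\ge\sqrt\ell$. □

### Proof of Proposition 1

Take any sequence in $\mathcal C$ with $\Lambda_K(R)\ge1+\epsilon$. It suffices to show that every subsequence has a further subsequence along which the power tends to $1$.

By Lemma 3, the critical value in (3.1) tends to $0$ for a fixed balanced pattern with $D<0$. The pattern of order 2 with $t_{12}=3/2$ is of this kind. If some $|\theta_{ij}|>2$, then (A.8) shows that its count is positive with probability tending to $1$. We may therefore assume $\max|\theta_{ij}|\le2$.

*Step 1: independent copies.* Let $(v,k)$ attain $\Lambda_K(R)$. Along a subsequence, $v$ is constant and $\log k/(v\ell)\to\zeta$. By (2.4), $v\zeta\le1-c$.

A member of $\mathcal S_v$ meets or is adjacent to at most $v(\Delta+1)\Delta^{2v}=p^{o(1)}$ members. So, from the $k$ sets of largest energy, we can greedily select $p^{v\zeta+o(1)}$ sets, and at least one, that are disjoint and mutually nonadjacent. The data on these sets are independent.

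Order the vertices of each selected set, and round its values $|\theta_{ij}|$ down to a fixed dyadic grid. There are finitely many possible outcomes. After retaining a constant fraction of the sets and passing to a subsequence, all of them give the same fixed array $y$ on $[v]$. If the grid is fine enough, $x=\|y\|/\sqrt v$ satisfies

$$
x^2>\mathrm{DB}(1-\zeta). \tag{A.10}
$$

*Step 2: choice of the pattern.* For $s>0$ and $A\subset[v]$ with $|A|\ge2$, let

$$
D_A=|A|-s^2\|y_A\|^2,\qquad g_A=v\zeta-(s-1)_+^2\|y_A\|^2 .
$$

If $x>1$, choose a dyadic $s\in(1/x,1)$. Then $D_{[v]}<0$.

If $x\le1$, then (A.10) gives $\zeta>\kappa(x)$. At $s=\min(2,1/x)$ we have $D_{[v]}\ge0$ and

$$
g_{[v]}-D_{[v]}/2=v\{\zeta-\kappa(x)\}>0 .
$$

So we can choose a nearby dyadic $s$ with $g_{[v]}>\max(0,D_{[v]}/2)$.

In either case, let $A$ minimize $D_A$. Put $t=sy_A$, regarded as a pattern of order $|A|$. It is balanced, and it eventually belongs to $\mathcal T$. Write $D=D_A$ and $g=g_A$. Since $D\le D_{[v]}$ and $g\ge g_{[v]}$,

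$$
D<0\ \text{ if }x>1,\qquad\qquad g>\max(0,D/2)\ \text{ if }x\le1 .
$$

As $g\le v\zeta<1$, we have $D<2$ in both cases, and hence $y_A\neq0$. Restrict each retained set to the positions in $A$. This gives $p^{v\zeta+o(1)}$ nonempty tuples with independent indicators. If $T^\bullet$ is the sum of these indicators, then $T(t)\ge T^\circ(t)+T^\bullet$.

*Step 3: rejection.* If $x>1$, then $s<1$, and (A.8) gives $T^\bullet\ge1$ with probability tending to $1$. The critical value tends to $0$, so the test rejects.

If $x\le1$, Lemma 2(ii) gives $\mathrm E_RT^\bullet\ge p^{g+o(1)}\to\infty$. Also $\mathrm{Var}_RT^\bullet\le\mathrm E_RT^\bullet$. By Chebyshev's inequality and Lemma 3, with probability tending to $1$,

$$
T(t)-\mathrm E_0T(t)\ge p^{g+o(1)}-p^{D/2+o(1)}.
$$

The square root term in (3.1) is at most $p^{D/2+o(1)}$. Since $g>D/2$, the test rejects. Only patterns of order at most $K$ were used. □

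### Proof of Theorem 3

Again we argue along subsequences. All the tests are invariant under relabeling, so it suffices to study their power at $R$. Let $(v,k)$ attain $\Lambda(R)$ in (i) and (iii), and $\Lambda_K(R)$ in (ii).

If $v$ is bounded, Proposition 1 applies. It also applies if $\max|\theta_{ij}|>2$, since then $\Lambda_2(R)>2$. So assume that $v\to\infty$ and $\max|\theta_{ij}|\le2$. By (2.4), $\beta_{v,k}\to1$. A tuple $\mathbf j$ that lists a member of $\mathcal S_v$ of maximal energy therefore satisfies

$$
\|\theta_{\mathbf j}\|^2\ge(1+\epsilon/2)v. \tag{A.11}
$$

In (i), take $\mathbf j$ to be the tuple used in $\mathcal D(R)$, and let $u=\theta_{\mathbf j}$. In (ii), obtain $u$ by rounding the entries of $\theta_{\mathbf j}$ toward zero to $v^{-1}\mathbb Z$. In both cases $\|u-\theta_{\mathbf j}\|\le1$, so $u$ is admissible and belongs to the dictionary. For some fixed $z\in(0,1)$ depending on $\epsilon$,

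$$
\langle\tilde u,\theta_{\mathbf j}\rangle\ge\sqrt v(\|\theta_{\mathbf j}\|-2)\ge(1+2z)v .
$$

Applying (A.2) to $-z\tilde u$ gives

$$
P_R(\langle\tilde u,Y_{\mathbf j}-\theta_{\mathbf j}\rangle\le-zv)\le p^{-z^2v+O(\gamma v)}\to0 .
$$

By (A.9), the event (3.2) has probability tending to $1$. This proves (i) and (ii).

For (iii), apply hyperfiniteness with $z=\epsilon/16$ to the subgraph induced by $\mathbf j$. The deleted edges carry energy at most $\epsilon v/4$. By (A.11), some remaining component $S$ has $\|\theta_S\|^2\ge(1+\epsilon/4)|S|$. Taking $k=1$ in (2.3) gives $\Lambda_{K_z}(R)\ge1+\epsilon/4$, and Proposition 1 applies. □

### Proof of Corollary 1

The correlation matrices of the class lie in $\mathcal C$, with $\Delta=\lfloor C_1\rfloor$ and any $c\in(0,2\beta-1)$. Each edge has $\theta_{ij}^2\ge2r_0\tau^{-2}\{1+o(1)\}$. For $k=\lfloor q^{1-\beta}\rfloor$ we have $\beta_{2,k}\to\beta$. Hence, uniformly over the class,

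$$
\Lambda_2(R)\ge r_0\tau^{-2}/\mathrm{DB}(\beta)+o(1),
$$

and Proposition 1 gives (i).

For (ii), take all variances equal to $\tau$, and put the smallest permitted covariance on each edge of a matching with $k$ edges. Then $\Lambda(R)=\Lambda_2(R)\to r_0\tau^{-2}/\mathrm{DB}(\beta)<1$. All relabelings of this matrix belong to the class. Apply Theorem 1 after dividing the data by $\sqrt\tau$. □

### Proof of Corollary 2

Put $a=2(1-\beta)$. In each case, $e_v$ is the largest number of edges spanned by a connected $v$-set. For a band, this follows by counting the later neighbors of each vertex, with equality for intervals.

For fixed $v$, both $|\mathcal S_v|$ and the number of members that span $e_v$ edges are $p^{a+o(1)}$. For a tree, this holds because each of its vertices lies in at least one and at most $\Delta^{2v}$ members. So the maximum over $k$ in (2.3) converges to $2re_v/\{v\,\mathrm{DB}(1-a/v)\}$. This settles case (c).

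In cases (a) and (b), we have $e_v/v\le d$ and $e_v/v\to d$, where $d=1$ for a tree. By (2.4), the terms with $v>K$ are at most $2rd/\mathrm{DB}(1-1/K)+o(1)$. As $K\to\infty$, this bound tends to $2rd$, which is also the limit of the fixed-$v$ terms as $v\to\infty$. This proves $\Lambda(R)\to r/r^*(\beta)$. All three families are hyperfinite, so Theorems 1, 2 and 3(iii) apply.

For a tree, the $v$th term of (4.1), minus $(1-a)/2=\beta-1/2$, equals

$$
\frac{(v-2)(2a-1)}{4(v-1)}\quad\text{if }a\ge v/4,\qquad\qquad\frac{(1-\sqrt{av})^2}{2(v-1)}\quad\text{if }a<v/4 .
$$

If $a\ge1/2$, these are nonnegative and the term $v=2$ vanishes. If $a<1/2$, the second formula applies to every $v$. It is eventually below its limit $a/2$, so the infimum is attained. This gives (4.2). □

### Proof of Theorem 4

Let $M=\lfloor p^a/(d+1)\rfloor$. Choose $d+1$ disjoint blocks of size $M$ uniformly at random in $[p]$, and let $V$ be their union. Join each pair of blocks by an independent uniform perfect matching. Put $\theta_{ij}=(a/3)^{1/2}$ on the resulting edges.

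Every component $S\subset V$ is $d$-regular, so its energy is $ad|S|/6\ge A|S|$. The prior is therefore supported on $\mathcal R$.

Take two independent draws, and let $s=|V\cap V'|$. Step 3 of the proof of Theorem 1 uses only the bounds on the entries and the degrees. Since $H\subset V\cap V'$, (A.4) and (A.5) give

$$
\mathrm E_0(L_RL_{R'})\le p^{(2a/3)|G\cap G'|+C\gamma s},
$$

where $|G\cap G'|$ is the number of common edges.

Condition on $G$ and on the blocks of $G'$. At most $ds/2$ edges of $G$ lie inside $V'$. Any $f$ of them belong to $G'$ with probability at most $(e/M)^f$. Summing over the possible sets of common edges, the conditional mean of $p^{(2a/3)|G\cap G'|}$ is at most

$$
(1+ep^{2a/3}/M)^{ds/2}\le2^s .
$$

Also $\mathbb P(s\ge i)\le\binom{|V|}{i}(|V|/p)^i\le p^{(2a-1)i}$. The second moment of the mixture likelihood ratio is thus at most

$$
1+\sum_{i\ge1}(2p^{C\gamma+2a-1})^i=1+o(1).
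$$

So the total variation distance between the mixture and $P_I$ tends to $0$, which proves the theorem. □

### Proof of Proposition 2

The terms of (2.3) are $\lambda(v-1)/\{(d-1)\mathrm{DB}(\beta_{v,k})\}$, with $k\le\binom dv$ and hence $\beta_{v,k}\ge1-a$. The term $v=d$ equals $\lambda$. Let $z_0=\mathrm{DB}(1-a)$. The terms with $v\le z_0d$ are at most $\lambda$. For $v>z_0d$ we have $k\le(e/z_0)^v$, so $\beta_{v,k}\to1$ uniformly. Hence $\Lambda(R)\to\lambda$.

Now $\|\theta\|^2=\lambda d$, and $\theta$ has $\binom pd\le p^{(1-a)d+o(d)}$ distinct relabelings $\theta^\pi$. Fix $z$ with $\sqrt{\lambda(1-a)}<z<\lambda$, and consider the event that $\langle\theta^\pi,Y\rangle\ge zd$ for some $\pi$. Lemma 1 applies with $\Delta=d$.

By (A.2) with $u=(z/\lambda)\theta^\pi$, the event has $P_I$-probability at most $p^{(1-a-z^2/\lambda)d+o(d)}\to0$. By (A.2) with $u=-(1-z/\lambda)\theta^\pi$, its complement has $P_{R^\pi}$-probability at most $p^{-(\lambda-z)^2d/\lambda+o(d)}\to0$ for every $\pi$. □
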